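\documentclass[a4paper,10pt]{article}

\usepackage{latexsym}
\usepackage{amsmath,amsfonts,amssymb}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\leq{\leqslant}
\def\geq{\geqslant}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Pro}[Def]{Proposition}
\newtheorem{Cor}[Def]{Corollary}

\begin{document}

\title{Wave generation from aperiodic stimuli in unidirectional chains of neural oscillators with refractory spikes or brief pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study semi-infinite unidirectional chains of smooth type-I phase oscillators whose root receives a stimulus that need not be periodic. Two settings are considered, neither of which requires weak coupling. In the first, the oscillators are insensitive while they emit, their response to a single pulse is strictly one-humped, and the stimulus is any non-negative, locally bounded current. In the second, which includes theta neurons, the pulses are sufficiently brief and the forcing is non-resonant, with speed bounded above and below. In both settings, and for all but exceptional initial conditions, we prove that the spike times obey an order-preserving recursion beyond a boundary layer of bounded width. As a consequence, far downstream and for most times, the chain is locally close to a periodic traveling wave. A single wave is generated, in the sense of time averages, if and only if the last site of the layer has a mean period. This holds almost surely in every ergodic stationary regime. Finally, for refractory chains driven by renewal pulse trains in a range of wave periods where the dispersion relation is curved, the standard deviation of the interspike intervals at site $s$ has exact order $s^{-1/3}$.
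\end{abstract}

\section{Introduction}
Layered neural structures often carry regular trains of waves, although the signals they receive are seldom regular. A basic model for this contrast is the chain of phase oscillators
\begin{equation}
\frac{d\theta_s}{dt}=1+\epsilon\Delta(\theta_s)\delta(\theta_{s-1}),\quad s=1,2,\cdots
\label{CHAIN}
\end{equation}
where $\Delta$ is a type-I phase response curve ({\sl i.e.}\ non-negative and one-humped), $\delta$ is the pulse emitted at each spike, and $\theta_0=f$ is a prescribed forcing signal.

Mintchev and Young \cite{MY09} observed numerically that such chains organize into a periodic traveling wave (TW) far from the root. Lanford and Mintchev \cite{LM15} proved the stability of these waves under hypotheses that they checked numerically. Fernandez and Mintchev \cite{FM16} gave a complete proof of existence, stability and generation when $\Delta$ and $\delta$ are square functions, for an open set of periodic forcing signals having the period of the wave. The propagation of periodic signals along related chains is studied in \cite{AM22,SW25}.

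In the theorems of \cite{FM16,LM15}, the rhythm is supplied from outside. The question that motivates \cite{FM16} goes further: can the chain {\em create} a periodic wave out of an irregular stimulus? There are three obstacles. An aperiodic stimulus has no stroboscopic map. The flow of \eqref{CHAIN} does not preserve the order of configurations \cite{FM16}, so the methods for driven Frenkel--Kontorova chains \cite{BM98,S14} do not apply. Finally, one cannot expect any given site to become periodic, so the estimates have to be uniform along the chain.

Here we answer this question for two classes of smooth chains, with no restriction to weak coupling. The first consists of {\em refractory} oscillators, which do not respond while they emit, and whose response to one pulse is strictly one-humped. (Non-overlapping $\Delta$ and $\delta$ are mentioned as a case of interest in \cite{FM16}.) The stimulus is then an arbitrary non-negative current. The second class contains the theta neuron of \cite{LM15}. There $\Delta$ and $\delta$ overlap, but we require brief pulses and a non-resonant forcing whose speed is bounded above and below.

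Our main observation is that the chain produces the monotonicity that its equations lack. The first sites remove all interspike intervals that are too short to be transmitted, and this takes a number of sites that is bounded uniformly over the admissible stimuli. Beyond this boundary layer, and apart from at most one initial phase per site, each oscillator eventually receives exactly one pulse per cycle, on the decreasing branch of its response. The spike times then obey an order-preserving recursion. From it we deduce that, for most times, the far-downstream dynamics is locally close to a TW. We also obtain a necessary and sufficient condition for a single wave to be generated and, for a class of random stimuli, the exact rate at which irregularity disappears.

Several ingredients are classical. Phase transition maps are the usual description of pulse-coupled oscillators, see {\sl e.g.}\ \cite{GE02}. That dispersion reshapes a propagating spike train is the content of the kinematic approximation for axons \cite{MR81}; our recursion is an exact counterpart of it. The contraction and entropy estimates of section \ref{S-MONO} adapt those for monotone difference schemes \cite{CM80}, and the exponent $1/3$ is that of the Burgers equation with white noise data \cite{B74}. The overall statement resembles the theorem of Mountford and Prabhakar \cite{MP95}, in which a series of exponential queues turns an ergodic input into a Poisson process.

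The paper is arranged in the following way. Section \ref{S-DEF} gives the assumptions and the statements. The boundary layer is analyzed in section \ref{S-REF} for refractory chains and in section \ref{S-BRIEF} for brief pulses. Generation is proved in section \ref{S-GEN} and its rate in section \ref{S-RATE}. Section \ref{S-CONCL} discusses the assumptions.

\section{Definitions, basic properties, and main results}\label{S-DEF}
We let the first oscillator be driven by a general current $I$ and consider
\begin{equation}
\frac{d\theta_s}{dt}=1+\epsilon\Delta(\theta_s)I_s(t),\qquad I_1=I,\quad I_s=\delta\circ\theta_{s-1}\ \ (s\geq 2),\qquad \theta_s(0)=\vartheta_s .
\label{DYNAM}
\end{equation}
Equation \eqref{CHAIN} is the case $I=\delta\circ f$. Phases are lifted from $\T=\R/\Z$ to $\R$. Throughout,
\begin{itemize}
\item[-] $\epsilon>0$, and the stimulus $I\geq 0$ is measurable and locally bounded,
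\item[-] $\Delta\geq 0$ is $1$-periodic and $C^2$,
\item[-] $\delta\geq 0$ is $1$-periodic, Lipschitz, and vanishes outside $(-b,b)+\Z$, where $0<b<\frac12$.
\end{itemize}
The effect of one pulse is described by the map $P(x)=z(b)$, where
\begin{equation}
\frac{dz}{dt}=\epsilon\Delta(z+t)\delta(t),\qquad z(-b)=x .
\label{PULSE}
\end{equation}
This map is an increasing $C^2$ diffeomorphism of $\R$. The {\bf pulse response} $Z(x)=P(x)-x$ is non-negative and $1$-periodic. We put $m=\max Z$ and fix $\lambda\in(0,1)$ such that $\lambda\leq P'\leq 1/\lambda$.

The two settings are the following.
\begin{itemize}
\item[{\bf (R)}] {\bf Refractory spikes.} $\Delta=0$ on $[-b,b]$, so that $Z(0)=0$. There is $x^*\in(0,1)$ such that $Z$ is strictly increasing on $[0,x^*]$ and strictly decreasing on $[x^*,1]$. Nothing more is asked of $I$.
\item[{\bf (B)}] {\bf Brief pulses.} $\Delta(0)=0$, and for some $\vartheta^*\in(0,1)$ we have $\Delta'>0$ on $(0,\vartheta^*)$ and $\Delta'<0$ on $(\vartheta^*,1)$. The pulse is $\delta(\vartheta)=g(\vartheta/b)/b$ for $|\vartheta|\leq\frac12$, where $g$ is Lipschitz, has support in $[-1,1]$ and integral $1$, and is non-decreasing on $[-1,0]$ and non-increasing on $[0,1]$. The stimulus is $I=\delta\circ f$ where, for some integer $A\geq 1$,
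\begin{itemize}
\item[-] $f$ is Lipschitz with $1/A\leq f'\leq A$,
\item[-] (non-resonance) among any $A$ consecutive numbers $f^{-1}(n+1)-f^{-1}(n)$, one lies at distance at least $1/A$ from $\Z$.
\end{itemize}
Finally, $b\leq b_0$, where $b_0>0$ is given by the proof and depends only on $\Delta,g,\epsilon$ and $A$.
\end{itemize}
Setting (B) includes the theta neuron $\Delta(\vartheta)=1-\cos 2\pi\vartheta$. Every uniform forcing with non-integer period satisfies its conditions for some $A$, but no periodicity is required. The condition on $Z$ in (R) holds for the usual bump functions, whatever the coupling strength.
\begin{Pro}
Assume that $\Delta=0$ on $[-b,b]$, that $\Delta$ is positive and strictly log-concave on $(b,1-b)$, and that $\delta$ is positive and strictly log-concave on $(-b,b)$. Then {\rm (R)} holds for every $\epsilon>0$.
\label{LOGCONC}
\end{Pro}

\subsection{Basic properties}\label{S-BASIC}
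\noindent
{\bf Spikes and pulses.} The {\em spike times} $t_{s,n}$ are the successive times at which $\theta_s\in\Z$. A {\em cycle} is the time between two consecutive spikes, and its length $\tau_{s,n}=t_{s,n}-t_{s,n-1}$ is an {\em interspike interval} (ISI). Integrating \eqref{DYNAM} gives
\begin{equation}
1-\tau_{s,n}=\int_{t_{s,n-1}}^{t_{s,n}}\epsilon\Delta(\theta_s)I_s\,dt\geq 0 .
\label{ISI}
\end{equation}
The pulse emitted at $t_{s,n}$ is supported in $[t_{s,n}-b,t_{s,n}+b]$. We call it {\em standard} if $\theta_s$ has speed $1$ on this window, in which case it equals $\delta(t-t_{s,n})$ there. In setting (R), all emitted pulses are standard.

\medskip\noindent
{\bf Arrival phases.} Let an oscillator $\theta$ receive pulses supported in non-overlapping windows $[t_n-w,t_n+w]$, and put $\tau_n=t_n-t_{n-1}$. The {\em arrival phase} of the $n$th pulse is $x_n=\theta(t_n-w)+w-n$. Its {\em advance} $z_n$ is the integral of $\frac{d\theta}{dt}-1$ over the window. Then
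\begin{equation}
x_{n+1}=x_n+z_n-(1-\tau_{n+1}),\qquad\text{and $z_n=Z(x_n)$ if the pulse is standard.}
\label{ARRIVAL}
\end{equation}
We are free to add a common integer to all $x_n$.

\medskip\noindent
{\bf Traveling waves.} Let $J=[1-m,\tau_+]$. Here $\tau_+=1$ in setting (R), and in setting (B) $\tau_+<1$ is a constant independent of $b$ that is chosen in section \ref{S-BRIEF}. For $\tau\in J$, let $\alpha(\tau)\in(0,1]$ be the point of the decreasing branch of $Z$ where $Z=1-\tau$. The function $\alpha$ is the dispersion relation of the chain. Its inverse is $T=1-Z$, restricted to $S=\alpha(J)$, and
\[
0\leq T'\leq 1-\lambda\quad\text{on}\ S.
\]
Let $f_\tau$ be the response, with $f_\tau(0)=0$, to standard pulses centered at the times $\alpha(\tau)+\tau\Z$. It corresponds to the constant solution $x_n=\alpha(\tau)$ of \eqref{ARRIVAL}, and it emits standard pulses at the times $\tau\Z$ (see the ends of sections \ref{S-REF} and \ref{S-BRIEF}). Hence $\theta_s(t)=f_\tau(t+\alpha(\tau)s)$ is a TW of period $\tau$.

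\medskip\noindent
{\bf Locking.} We say that site $s$ is {\bf locked} if its spikes can be numbered so that, for all large $n$, the pulses of sites $s-1$ and $s$ are standard and
\begin{equation}
x_{s,n}:=t_{s-1,n}-t_{s,n-1}\in S,\qquad t_{s,n}=t_{s,n-1}+T(t_{s-1,n}-t_{s,n-1}).
\label{LOCK}
\end{equation}
The right-hand side of this recursion is non-decreasing in both $t_{s,n-1}$ and $t_{s-1,n}$. A single pulse acts on each late cycle of a locked site, so this cycle is exactly a cycle of one of the waves:
\begin{equation}
\theta_s(t_{s,n-1}+u)=f_{\tau_{s,n}}(u)\ (\text{mod}\ 1)\ \ \text{for}\ 0\leq u\leq\tau_{s,n},\qquad x_{s,n}=\alpha(\tau_{s,n}).
\label{CYCLE}
\end{equation}

\noindent
{\bf Convergence to a wave.} For sequences and functions we write
\[
\langle a_n\rangle=\limsup_{N\to+\infty}\frac1N\sum_{n=1}^N a_n,\qquad \langle a(t)\rangle=\limsup_{t\to+\infty}\frac1t\int_0^t a .
\]
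With $|\cdot|_\T$ the distance to $\Z$, the distance to a TW in a space-time window of size $K\in\N$ is
\[
d_{s,K}(t,\tau)=\min_{\beta\in\R}\ \max_{0\leq j\leq K}\ \max_{0\leq u\leq K}\ \big|\theta_{s+j}(t+u)-f_\tau(u+\beta+\alpha(\tau)j)\big|_\T .
\]
We say that a solution {\bf generates the TW of period $\tau$} if $\lim_{s\to+\infty}\langle d_{s,K}(t,\tau)\rangle=0$ for every $K$. When all sites but finitely many are locked, this is equivalent to
\begin{equation}
\lim_{s\to+\infty}\langle|\tau_{s,n}-\tau|\rangle=0 .
\label{GENISI}
\end{equation}
Indeed, $f_\tau$ and $\alpha(\tau)$ depend continuously on $\tau\in J$. By \eqref{CYCLE}, $d_{s,K}(\cdot,\tau)$ is therefore small on $[t_{s,n-1},t_{s,n}]$, uniformly in $s$, $n$ and $\tau$, as soon as the $\tau_{s+j,n+i}$ with $0\leq j\leq K$ and $|i|\leq (K+2)/(1-m)$ are close to $\tau$. Conversely, since $f_\tau'\geq 1$, we have $|\tau_{s,n+1}-\tau|\leq 2d_{s,2}(t,\tau)$ for $t$ in this cycle. Finally, averages in $n$ and in $t$ are comparable because the ISIs lie in $[1-m,1]$.

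\subsection{Main results}
The first statement says that the failure of monotonicity is confined to a boundary layer.
\begin{Thm}
In settings {\rm (R)} and {\rm (B)}, there is an integer $s_*$ with the following property. For every admissible stimulus and every initial condition, the ISIs of site $s_*$ eventually lie in $J$. Moreover, all sites $s>s_*$ are locked, provided that each $\vartheta_s$ with $s>s_*$ avoids at most one point of $\T$, which depends on the stimulus and on $\vartheta_1,\cdots,\vartheta_{s-1}$.

In setting {\rm (R)} one can take $s_*=1+\lceil 1/\min\{2b,\lambda m\}\rceil$. In setting {\rm (B)}, $s_*$ depends only on $\Delta,g,\epsilon$ and $A$.
\label{MAIN1}
\end{Thm}
Solutions that avoid these exceptional points are called {\bf typical}. For each stimulus, their initial conditions have full Lebesgue measure in $\T^\N$. Exceptions of the same kind occur in \cite{FM16}.

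A stimulus may alternate between two rhythms over longer and longer epochs, so one cannot always expect a single wave. We say that site $s$ has {\bf mean period} $\tau$ if
\[
\lim_{K\to+\infty}\Big\langle\Big|\frac{t_{s,n+K}-t_{s,n}}{K}-\tau\Big|\Big\rangle=0 .
\]
This is only a law of large numbers, and it puts no constraint on the local irregularity of the spike train. The next statement is the main result of the paper.
\begin{Thm}
In settings {\rm (R)} and {\rm (B)}, the following holds for every admissible stimulus and every typical solution.
\begin{itemize}
\item[{\rm (i)}] (Attraction to the family of waves.) For all $s>s_*$,
\[
\langle|\tau_{s,n+1}-\tau_{s,n}|\rangle\leq\langle|\tau_{s-1,n+1}-\tau_{s,n}|\rangle\leq\frac{m}{2\sqrt{\lambda(s-s_*)}} .
\]
Consequently, $\lim\limits_{s\to+\infty}\big\langle\min\limits_{\tau\in J}d_{s,K}(t,\tau)\big\rangle=0$ for every $K$.
\item[{\rm (ii)}] (Selection of one wave.) The solution generates the TW of period $\tau\in J$ if and only if site $s_*$ has mean period $\tau$.
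\end{itemize}
\label{MAIN2}
\end{Thm}

Let now $I$ be a bounded, stationary and ergodic random process. An {\bf ergodic regime} is a joint law of $I$ and $(\vartheta_1,\cdots,\vartheta_{s_*})\in\T^{s_*}$ that is invariant and ergodic under the time evolution. Such regimes always exist.\footnote{The currents with a given bound form a compact space for the weak-$*$ topology, on which the solutions of \eqref{DYNAM} depend continuously. Apply the Krylov--Bogolyubov argument and take an ergodic component.}
\begin{Cor}
\begin{itemize}
\item[{\rm (i)}] In settings {\rm (R)} and {\rm (B)}, and in any ergodic regime, almost surely every typical solution generates the TW of period $1/\nu$, where $\nu=\E[\theta_{s_*}(1)-\theta_{s_*}(0)]$.
\item[{\rm (ii)}] In setting {\rm (R)}, consider solutions whose ISIs at site $1$ are eventually at least $1-m$. (All solutions have this property if $I$ is a train of standard pulses whose centers are at least $1-m$ apart.) For them one can take $s_*=1$, and we understand `typical' accordingly. For almost every realization of a bounded stationary ergodic stimulus, every such typical solution generates the TW of period $\tau=\lim t/\theta_1(t)$. If $I$ is periodic, then there is also $\beta\in\R$ such that
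\[
\lim_{s\to+\infty}\limsup_{t\to+\infty}\big|\theta_s(t)-f_\tau(t+\beta+\alpha(\tau)s)\big|_\T=0 .
\]
\end{itemize}
\label{STAT}
\end{Cor}
The last formula is the behavior that \cite{FM16} reports from simulations of smooth chains. It does not require the first oscillator to be entrained, so $\tau$ may differ from both the forcing period and the natural period.

Our last result gives the speed at which a random stimulus is regularized.
\begin{Thm}
In setting {\rm (R)}, let $J'\subset J$ be a compact interval such that $Z'<0$ and $Z''\neq0$ on $\alpha(J')$. Let $I$ be a train of standard pulses whose ISIs are i.i.d., non-constant, with values in $J'$ and mean $\tau$. Regarding this train as site $0$, one can take $s_*=0$. Almost surely, for every typical solution, the variance
\[
V_s=\lim_{N\to+\infty}\frac1N\sum_{n=1}^N(\tau_{s,n}-\tau)^2
\]
exists and is deterministic, and there is $C>1$ such that $C^{-1}s^{-2/3}\leq V_s\leq Cs^{-2/3}$ for all $s\geq1$.
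\label{MAIN3}
\end{Thm}
Such intervals $J'$ always exist, because $Z'(x^*)=0$ and $Z$ is strictly decreasing on $[x^*,1]$.

\section{Locking in refractory chains}\label{S-REF}
\subsection{Shape of the pulse response: proof of Proposition \ref{LOGCONC}}
Write \eqref{PULSE} as $\frac{dz}{dt}=W(t,z)$. The constants $0$ and $1$ are solutions. Between them, $W$ is positive exactly on the parallelogram $\{|t|<b,\ b<z+t<1-b\}$. On this convex set $-\log W$ is strictly convex, and hence so is $1/W$. A solution starting at $x\in(0,1)$ crosses the parallelogram during one non-empty time interval, because $z+t$ has speed at least $1$. In particular, $Z>0$ on $(0,1)$.

Let $x_0\neq x_1$ in $(0,1)$, let $c=\min\{Z(x_0),Z(x_1)\}$, and let $x=(1-w)x_0+wx_1$ with $0<w<1$. It suffices to prove that $Z(x)>c$. For $\zeta\in(0,c)$, let $t_i(\zeta)$ be the time at which the solution starting at $x_i$ equals $x_i+\zeta$. Then $t_i'=1/W(t_i,x_i+\zeta)$. By strict convexity, the function $t=(1-w)t_0+wt_1$ satisfies
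\[
t'(\zeta)>1/W(t(\zeta),x+\zeta).
\]
Denoting its inverse by $\zeta(t)$, we see that $x+\zeta(t)$ is a strict subsolution of \eqref{PULSE}. It increases from $x$ to $x+c$ on a subinterval of $(-b,b)$. The solution starting at $x$ is at least $x$ at the beginning of this subinterval, and therefore exceeds $x+c$ at its end. \hfill $\Box$

\subsection{The boundary layer}
For the rest of this section we assume (R). A pulse acts only while the phase is in $(b,1-b)$ modulo $1$, so $m<1-2b$. We first show that, as far as spike times are concerned, pulses can be treated as instantaneous.
\begin{Lem}
Let $\theta$ be driven by standard pulses whose centers $t_n$ are at least $2b$ apart. Let $\hat\theta$ coincide with $\theta$ outside the windows $(t_n-b,t_n+b)$ and have slope $1$ except for jumps at the times $t_n$. Then these jumps are given by $P$, and $\theta$ and $\hat\theta$ reach each integer at the same time.
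\label{REDUCE}
\end{Lem}
{\sl Proof.} The first claim is the definition of $P$. If $\theta(t^*)=k\in\Z$, then $\theta(t)=k+t-t^*$ for $|t-t^*|\leq b$. If $t^*$ lies in the window of $t_n$, then the endpoint $t_n\pm b$ that is on the same side of $t_n$ as $t^*$ is within $b$ of $t^*$. The functions $\theta$ and $\hat\theta$ agree at this endpoint, and both have slope $1$ between it and $t^*$. Hence $\hat\theta(t^*)=k$. Both functions are strictly increasing, so the lemma follows. \hfill $\Box$

\medskip
Since $P$ fixes $0$ and $1$, the bounds on $P'$ give $x\geq\lambda P(x)$ and $1-P(x)\geq\lambda(1-x)$ on $[0,1]$. Equivalently,
\begin{equation}
Z(x)\leq(1-\lambda)P(x)\quad\text{and}\quad Z(x)\leq(1-\lambda)(1-x),\quad\forall x\in[0,1].
\label{TWOBOUNDS}
\end{equation}
\begin{Lem}
Let $\rho=\min\{2b,\lambda m\}$ and $\tau_-\in[2b,1-m]$. If an oscillator receives standard pulses whose ISIs are eventually at least $\tau_-$, then its own ISIs are eventually at least $\min\{1-m,\tau_-+\rho\}$.
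\label{LAYER}
\end{Lem}
{\sl Proof.} We use $\hat\theta$ and count the pulses whose center is interior to a given cycle. (A pulse centered at an endpoint has no effect.) With at most one pulse, the cycle has length at least $1-m$. With three or more, it has length at least $2\tau_-\geq\tau_-+2b$.

Suppose that there are two pulses, separated by $\tau\geq\tau_-$. They arrive at phases $x$ and $x'=P(x)+\tau$ in $(0,1)$. By \eqref{TWOBOUNDS},
\begin{equation}
Z(x)+Z(x')\leq(1-\lambda)\big(P(x)+1-x'\big)=(1-\lambda)(1-\tau).
\label{TWOPULSES}
\end{equation}
The cycle then has length at least $\tau_-+\lambda(1-\tau_-)\geq\tau_-+\lambda m$. \hfill $\Box$

\medskip
Whatever $I$ is, site $1$ emits standard pulses with ISIs in $[2b,1]$. By Lemma \ref{LAYER}, the ISIs of site $s_*=1+\lceil1/\rho\rceil$ eventually lie in $[1-m,1]=J$. The same lemma with $\tau_-=1-m$ proves the parenthetical claim in Corollary \ref{STAT}.

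\subsection{Trapping on the decreasing branch}
The next lemma, applied inductively, completes the proof of Theorem \ref{MAIN1} in setting (R). It also justifies the choices $s_*=1$ in Corollary \ref{STAT} and $s_*=0$ in Theorem \ref{MAIN3}.
\begin{Lem}
Assume that site $s-1$ eventually emits standard pulses with ISIs in $J$. Then site $s$ is locked for all $\vartheta_s\in\T$, with at most one exception.
\label{TRAP}
\end{Lem}
{\sl Proof.} By \eqref{ARRIVAL}, for large $n$ the point $x_{n+1}$ is the image of $x_n$ under an increasing map
\[
x\mapsto P(x)-r,\qquad r=1-\tau_{s-1,n+1}\in[0,m].
\]
We have $P(x^*)-r\geq x^*$ and $P(1)-r\leq1$. So $S=[x^*,1]$ is forward invariant, and so is each of its integer translates.

Consider an orbit that never enters $S+\Z$. Since the maps are increasing, it cannot jump over a translate of $S$. Up to an integer, it therefore stays in $(0,x^*)$. Two distinct initial phases with this property would give two orbits $x_n<x_n'$ in $(0,x^*)$ such that
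\[
x'_{n+1}-x_{n+1}=x'_n-x_n+Z(x'_n)-Z(x_n).
\]
As $Z$ is strictly increasing on $[0,x^*]$, the gap would never decrease, and so would grow by at least a fixed positive amount at each step. This is impossible.

For all other initial phases, we may assume that $x_n\in S$ for large $n$. By Lemma \ref{REDUCE}, the oscillator then has consecutive spikes at $t_{s-1,n}-x_n$ and at $t_{s-1,n}+1-P(x_n)$. This is \eqref{LOCK}, with $x_{s,n}=x_n$. The pulses $n\pm1$ can meet this cycle only within time $b$ of its endpoints, where $\Delta(\theta_s)=0$, which gives \eqref{CYCLE}. \hfill $\Box$

\section{Locking for brief pulses}\label{S-BRIEF}
We now assume (B). The new difficulty is that an oscillator which receives a pulse while it spikes emits a distorted pulse. Such distortions are small, but they could be reproduced along the whole chain. We prove that, at large times, they are absent from a fixed site on.

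In this section, all statements about spike trains refer to large times. All constants, including those in $O(b)$, depend only on $\Delta,g,\epsilon,A$, and $b_0$ is decreased finitely many times.

\subsection{Estimates for a single pulse}
Let $\Phi^u$ be the flow of the vector field $\Delta$, which fixes the integers. Put $P_0=\Phi^\epsilon$ and $Z_0(x)=P_0(x)-x$. On $(0,1)$ we have $x<P_0(x)<1$ and
\[
P_0'=\frac{\Delta\circ P_0}{\Delta},\qquad P_0''=P_0'\,\frac{\Delta'\circ P_0-\Delta'}{\Delta}.
\]
A critical point $x\in(0,1)$ of $Z_0$ thus satisfies $x<\vartheta^*<P_0(x)$, and is a non-degenerate maximum. Hence it is unique.

Rescaling time by $b$ in \eqref{PULSE} shows that $P\to P_0$ in $C^2$ as $b\to0$. We can therefore choose one $\lambda$ for $P_0$ and all small $b$, and \eqref{TWOBOUNDS} holds for $P_0$ and $Z_0$. Moreover, given a small $\gamma_*>0$, the following holds for all small $b$:
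\begin{itemize}
\item[(U)] $\{Z\geq\gamma_*\}\cap[0,1]$ is an interval $[x_-,x_+]$ whose distance to $\Z$ is bounded below, and $Z$ is strictly increasing on $[x_-,x^*]$ and strictly decreasing on $[x^*,x_+]$.
\end{itemize}
Here $x^*$ tends to the maximum point of $Z_0$ as $b\to0$.

The three estimates below hold whenever the incoming ISIs are bounded below by a constant. This is true for the forcing, and Lemma \ref{LAYERB} propagates it from site to site.
\begin{itemize}
\item[(a)] A pulse with integral $q\leq A$ and support in $[t_n-Ab,t_n+Ab]$ satisfies $x_n+z_n=\Phi^{\epsilon q}(x_n)+O(b)$.
\item[(b)] If the receiving oscillator spikes within time $2b$ of $t_n$, then its phase stays within $O(b)$ of the corresponding integer during the pulse. In particular, $|x_n|_\T=O(b)$ and $z_n=O(b)$.
\item[(c)] A pulse emitted by a site $s\geq1$ has integral $1-O(b)$ and satisfies $Z(x_n)-O(b)\leq z_n\leq Z(x_n)$.
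\end{itemize}
Estimates (a) and (b) follow from Gronwall's inequality and $\Delta(0)=0$. They apply in particular to the pulses of the forcing, for which $1/A\leq q\leq A$.

For (c), note that $\Delta=O(b^2)$ on $[-b,b]$ and $I_s=O(1/b)$. So $\theta_s$ has speed in $[1,1+O(b)]$ while it emits. This gives the integral and, by (a), the lower bound. For the upper bound, the speed is at least $1$ and $\delta$ is unimodal with its peak at $0$. The emitted pulse therefore lies pointwise below the standard pulse $\delta(t-t_{s,n})$. Since $\Delta\geq0$, the comparison theorem for scalar equations gives $z_n\leq Z(x_n)$. The absence of an error term in this inequality is essential below.

\subsection{The boundary layer}
\begin{Lem}
There are constants $\sigma,\rho>0$ and $s_1\in\N$ such that the ISIs of all sites are at least $\sigma$. For $s\geq s_1$, the ISIs are at least $1-m$, and every non-standard pulse is followed by an ISI of length at least $1-m+\rho$.
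\label{LAYERB}
\end{Lem}
{\sl Proof.} A cycle of site $1$ that meets two pulses has length at least $1/A-O(b)$. Any other has length at least $1-\max_x(\Phi^{\epsilon A}(x)-x)-O(b)$, by \eqref{ISI} and (a), and this maximum is less than $1$. This gives a lower bound $\sigma\in(0,1-m]$ at site $1$. Put $\rho=\frac12\min\{\sigma,\lambda\max Z_0\}$.

Let $s\geq2$, and let $\tau_-\in[\sigma,1-m]$ be a lower bound for the ISIs of site $s-1$. Given a cycle $[u,v]$ of site $s$, let $k$ be the number of spikes of site $s-1$ in $[u-2b,v+2b]$. We have $k\geq1$, because a cycle without input has length $1$ and the incoming ISIs are at most $1$.
\begin{itemize}
\item[$\bullet$] If $k=1$, then $v-u\geq1-m$ by \eqref{ISI} and (c). If the pulse emitted at $u$ is not standard, then the incoming spike is within $2b$ of $u$, and (b) gives $v-u\geq1-O(b)\geq1-m+\rho$.
\item[$\bullet$] If $k=2$, measure phases from $\theta_s(u)$. By (b), the two pulses arrive at phases $x,x'$ within $O(b)$ of $[0,1]$. By (c), $x'=P_0(x)+\tau+O(b)$ with $\tau\geq\tau_-$. The computation \eqref{TWOPULSES} for $P_0$ bounds the sum of their advances by $(1-\lambda)(1-\tau_-)+O(b)$. Hence $v-u\geq\tau_-+\lambda m-O(b)\geq\tau_-+\rho$.
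\item[$\bullet$] If $k\geq3$, then $v-u\geq2\tau_--4b\geq\tau_-+\rho$.
\end{itemize}
So $\min\{1-m,\tau_-+\rho\}$ is a lower bound at site $s$, and the bound $1-m$ holds from site $1+\lceil1/\rho\rceil$ on. The three cases with $\tau_-=1-m$ give the last claim, for $s_1=2+\lceil1/\rho\rceil$. \hfill $\Box$

\medskip
Next, we check that non-resonance survives through the layer.
\begin{Lem}
There are constants $K\in\N$ and $\gamma>0$ such that, among any $K$ consecutive ISIs of site $s_1$, one is at most $1-\gamma$.
\label{PERSIST}
\end{Lem}
{\sl Proof.} Say that a train is non-resonant if ISIs $\tau$ with $|\tau|_\T\geq\gamma$ occur with bounded gaps, where $\gamma>0$ and the bound are constants. The forcing is non-resonant. Since $s_1$ is a constant, it suffices to show that this property passes from one site to the next.

All pulses have integral at least $1/(2A)$, and $\Phi^{\epsilon/(2A)}(x)>x$ for $x\notin\Z$. By (a), there is $\gamma'\in(0,\gamma/4)$ such that $z_n\leq\gamma'$ implies $|x_n|_\T\leq\gamma/4$. If an incoming ISI satisfies $|\tau_{n+1}|_\T\geq\gamma$, then \eqref{ARRIVAL} shows that $z_n$ and $z_{n+1}$ cannot both be at most $\gamma'$. A pulse meets at most two cycles. By \eqref{ISI}, some cycle that meets one of these two pulses has length in $[\sigma,1-\gamma'/2]$. Such cycles occur with bounded gaps in time, and hence in index. \hfill $\Box$

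\begin{Lem}
There is a constant $\gamma_*>0$ such that, for every initial condition, site $s_*=s_1+1$ eventually emits standard pulses with ISIs in $[1-m,1-2\gamma_*]$.
\label{CLEAN}
\end{Lem}
{\sl Proof.} Let $x_n$ be the arrival phases at site $s_*$ and put $r_n=1-\tau_{s_1,n}$, so that $x_{n+1}=x_n+z_n-r_{n+1}$. With $K$ and $\gamma$ from Lemma \ref{PERSIST}, let $\eta=\lambda^K\gamma/4$. We claim that if $x_n\in[x^*-1,\eta]$ for some large $n$, then eventually $x_n\in[x^*-1,-\eta]$.

The lower bound persists. Indeed, let $x_n\geq x^*-1$. If the pulse is standard, then $x_{n+1}\geq P(x^*-1)-m=x^*-1$. If it is not, then $x_n+z_n$ may be smaller by $O(b)$, by (c). This loss is compensated because $r_{n+1}\leq m-\rho$, by Lemma \ref{LAYERB}.

For the upper bound, we use $x_{n+1}\leq P_0(x_n)+O(b)-r_{n+1}$, where $P_0(x)\leq x/\lambda$ for $x\geq0$ and $P_0(x)\leq\lambda x$ for $x\leq0$. Call a step large if $r\geq\gamma$. Starting from any value at most $\eta$, a large step occurs within $K$ steps, and leads to a value at most
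\[
\lambda^{-K}\eta+O(b)-\gamma\leq-\gamma/2 .
\]
Until the next large step, the sequence stays below $-\lambda^K\gamma/2+O(b)\leq-\eta$. The argument can be repeated, and this proves the claim.

If the claim never applies, even after adding an integer, then $x_n\in(\eta,x^*)$ modulo $1$ for all large $n$. In both cases, $|x_n|_\T$ is eventually bounded below by a constant $\eta_*>0$. By (b), incoming and outgoing spikes are then more than $2b$ apart. So the outgoing pulses are standard, and each cycle contains a whole incoming pulse. The advance of this pulse is at least $\min_{[\eta_*,1-\eta_*]}Z_0-O(b)$, which gives $\gamma_*$. The lower bound $1-m$ comes from Lemma \ref{LAYERB}. \hfill $\Box$

\subsection{End of the proof of Theorem \ref{MAIN1}}
Put $\tau_+=1-\gamma_*$ and take $b$ so small that (U) holds. Then $S=[x^*,x_+]$. Assume that site $s-1$ eventually emits standard pulses with ISIs in $[1-m,\tau']$, for some $\tau'<\tau_+$. By Lemma \ref{CLEAN}, this holds for $s-1=s_*$. Choose $\tau''\in(\tau',\tau_+)$.

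As in Lemma \ref{TRAP}, the interval $S''=[x^*,\alpha(\tau'')]$ is forward invariant for the arrival phases at site $s$, and cannot be jumped over. On the arc $\{Z\leq1-\tau''\}$, which is adjacent to $S''$ on the right, the phases decrease by at least $\tau''-\tau'$ at each step. An orbit that never enters $S''+\Z$ therefore stays in $[x_-,x^*]$, up to an integer. By the argument of Lemma \ref{TRAP}, this happens for at most one $\vartheta_s$.

For the other initial phases, we eventually have $x_n\in S''$. By (b), the spikes of site $s$ are then more than $2b$ away from the incoming ones. So its pulses are standard, \eqref{LOCK} and \eqref{CYCLE} hold, and its ISIs lie in $[1-m,\tau'']$. This is the induction hypothesis at site $s$, and it required no further restriction on $b$. \hfill $\Box$

\section{Generation of TW: proofs of Theorem \ref{MAIN2} and Corollary \ref{STAT}}\label{S-GEN}
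\subsection{Monotonicity and dissipation}\label{S-MONO}
Extend $T$ to a strictly increasing map of $\R$ onto $\R$ with Lipschitz constant $1-\lambda$. An {\em array} is a family of real numbers $\{t_{s,n}\}_{s\geq s_0}$ with two properties. Each row $s>s_0$ satisfies the recursion in \eqref{LOCK} for large $n$, and the increments $\tau_{s,n}$ of each row eventually lie in a compact interval $J'$ that does not depend on $s$.

Typical solutions give arrays with $s_0=s_*$ and $J'=J$. The TW gives the array $n\tau+s(\tau-\alpha(\tau))$. Shifting $n$ or $s$, or adding a constant, turns an array into an array. In any array, $x_{s,n}=T^{-1}(\tau_{s,n})$ is bounded and
\begin{equation}
e_{s,n}:=\tau_{s-1,n+1}-\tau_{s,n}=x_{s,n+1}-x_{s,n}.
\label{CONS}
\end{equation}
The difference $h=t-t'$ of two arrays satisfies
\begin{equation}
h_{s,n}=(1-\mu)h_{s,n-1}+\mu h_{s-1,n},\qquad\mu=\mu_{s,n}\in[0,1-\lambda],
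\label{CONVEX}
\end{equation}
where $\mu$ is a difference quotient of $T$. Likewise, $\tau_{s,n+1}$ is a convex combination of $\tau_{s,n}$ and $\tau_{s-1,n+1}$. Hence any sequence with increments in $J'$ is the first row of an array: it suffices to start each following row with $x_{s,1}\in T^{-1}(J')$.

Below, $O(1)$ denotes a quantity that is bounded as $N\to+\infty$ for fixed $s$.
\begin{Lem}
Let $t$ and $t'$ be two arrays, $h=t-t'$, and $s>s_0$.
\begin{itemize}
\item[{\rm (i)}] $\sum_{n\leq N}|\tau_{s,n}-\tau'_{s,n}|\leq\sum_{n\leq N}|\tau_{s-1,n}-\tau'_{s-1,n}|+O(1)$.
\item[{\rm (ii)}] Assume that, for $n\geq n_0$, row $s$ of both arrays has the two defining properties and $h_{s-1,n}\leq D$. Then, for every $\eta>0$, we have $h_{s,n}\leq D+\eta$ for $n\geq n_0+n_1$, where $n_1$ depends only on $\eta$ and $J'$.
\end{itemize}
\label{COMPARE}
\end{Lem}
{\sl Proof.} (i) We have $x_{s,n+1}=x_{s,n}-T(x_{s,n})+\tau_{s-1,n+1}$. Both $T$ and $x\mapsto x-T(x)$ are increasing, so
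\begin{equation}
|x_{s,n+1}-x'_{s,n+1}|\leq|x_{s,n}-x'_{s,n}|-|\tau_{s,n}-\tau'_{s,n}|+|\tau_{s-1,n+1}-\tau'_{s-1,n+1}| .
\label{LONE}
\end{equation}
The claim follows by summing over $n$.

(ii) We have $h_{s,n-1}-h_{s-1,n}=x'_{s,n}-x_{s,n}$. So $h_{s,n_0-1}-D$ is at most the length of $T^{-1}(J')$. As long as $h_{s,n-1}>D+\eta$, we have $x'_{s,n}-x_{s,n}>\eta$, and then $h_{s,n}-h_{s,n-1}=T(x_{s,n})-T(x'_{s,n})$ is below a negative constant. Once $h_{s,n}\leq D+\eta$, this inequality persists by \eqref{CONVEX}. \hfill $\Box$

\begin{Lem}
In any array and for all $s>s_0$, we have
$\displaystyle\langle|\tau_{s,n+1}-\tau_{s,n}|\rangle\leq\langle|e_{s,n}|\rangle\leq\frac{|J'|}{2\sqrt{\lambda(s-s_0)}}$.
\label{DISSIP}
\end{Lem}
{\sl Proof.} The first inequality follows from \eqref{CONS} and the Lipschitz bound on $T$. Let $c$ be the midpoint of $J'$ and let $G$ be a primitive of $T-c$. The same bound gives
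\[
G(x_{s,n+1})-G(x_{s,n})\leq(\tau_{s,n}-c)e_{s,n}+\tfrac12(1-\lambda)e_{s,n}^2 .
\]
Expanding the square of $\tau_{s-1,n+1}-c=(\tau_{s,n}-c)+e_{s,n}$, we obtain
\begin{equation}
(\tau_{s-1,n+1}-c)^2-(\tau_{s,n}-c)^2\geq2\big(G(x_{s,n+1})-G(x_{s,n})\big)+\lambda e_{s,n}^2 .
\label{ENTROPY}
\end{equation}
Summing over $n$ and over the rows yields
\[
\lambda\sum_{j=s_0+1}^s\ \sum_{n\leq N}e_{j,n}^2\leq\tfrac14N|J'|^2+O(1).
\]
Lemma \ref{COMPARE}(i), applied repeatedly with $t'_{s,n}=t_{s-1,n+1}$, shows that $\sum_{n\leq N}|e_{s,n}|\leq\sum_{n\leq N}|e_{j,n}|+O(1)$ for $s_0<j\leq s$. By the Cauchy--Schwarz inequality, $\lambda(s-s_0)\langle|e_{s,n}|\rangle^2\leq|J'|^2/4$. \hfill $\Box$

\subsection{Proof of Theorem \ref{MAIN2}}
(i) The inequalities are Lemma \ref{DISSIP} with $|J|\leq m$. They imply that $\langle|\tau_{s+j,n+i}-\tau_{s,n}|\rangle\to0$ as $s\to+\infty$, for all fixed $i$ and $j$. By Markov's inequality and the observation following \eqref{GENISI}, applied with $\tau=\tau_{s,n}$, the claim on $d_{s,K}$ follows.

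\medskip\noindent
(ii) Part (i) still allows the local period to drift slowly. To exclude this, we compare the solution with an array that stays at bounded distance from the TW. Assume that $t_n=t_{s_*,n}$ has mean period $\tau$, fix $K\in\N$, and put
\[
t'_n=n\tau+t_n-\frac1K\sum_{i=1}^Kt_{n+i},\qquad\text{so that}\qquad \tau'_n=\tau_{s_*,n}+\tau-\frac{t_{n+K}-t_n}{K}.
\]
Then $|t'_n-n\tau|\leq K$ and $\tau'_n\in J'=[\tau-1,\tau+1]$. Extend $t'$ to an array with $s_0=s_*$, and let
\[
h_{s,n}=t'_{s,n}-n\tau-(s-s_*)(\tau-\alpha(\tau)),\qquad u_{s,n}=h_{s,n}-h_{s,n-1}=\tau'_{s,n}-\tau .
\]
By Lemma \ref{COMPARE}(ii), $\limsup_n|h_{s,n}|\leq K$ for every $s$. Summation by parts gives
\[
\sum_{n\leq N}u_{s,n}^2=-\sum_{n\leq N}h_{s,n}(u_{s,n+1}-u_{s,n})+O(1),
\]
so $\langle u_{s,n}^2\rangle\leq K/\sqrt{\lambda(s-s_*)}$ by Lemma \ref{DISSIP}. Together with Lemma \ref{COMPARE}(i), this gives
\[
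\langle|\tau_{s,n}-\tau|\rangle\leq\Big\langle\Big|\frac{t_{n+K}-t_n}{K}-\tau\Big|\Big\rangle+\frac{K^{1/2}}{(\lambda(s-s_*))^{1/4}} .
\]
Letting $s\to+\infty$ and then $K\to+\infty$ proves \eqref{GENISI}.

Conversely, at a locked site we have $t_{s,n}-t_{s-1,n}=1-P(x_{s,n})\in[0,1]$. Hence
\[
\Big\langle\Big|\frac{t_{n+K}-t_n}{K}-\tau\Big|\Big\rangle\leq\langle|\tau_{s,n}-\tau|\rangle+\frac{s-s_*}{K}.
\]
If \eqref{GENISI} holds, we let $K\to+\infty$ and then $s\to+\infty$. \hfill $\Box$

\subsection{Stationary and periodic stimuli: proof of Corollary \ref{STAT}}
{\sl Ergodic regimes.} Write $\theta=\theta_{s_*}$ and $t_n=t_{s_*,n}$. For $K\in\N$, put
\[
Y_K(t)=\frac1K\big|\theta(t+K/\nu)-\theta(t)-K\big| .
\]
By the ergodic theorem, $\langle Y_K(t)\rangle=\E Y_K(0)$ almost surely, and $\E Y_K(0)\to0$ as $K\to+\infty$. Since $\theta$ has speed at least $1$,
\[
|t_{n+K}-t_n-K/\nu|\leq KY_K(t)+2,\quad\forall t\in[t_n,t_{n+1}].
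\]
Integrating over these cycles, whose lengths are bounded below, shows that site $s_*$ has mean period $1/\nu$. Theorem \ref{MAIN2}(ii) then gives statement (i).

For (ii), apply the same argument to site $1$. For almost every stimulus, it shows that some solution $\theta_1$ has a mean period, equal to $\lim t/\theta_1(t)$. Solutions of the first equation of \eqref{DYNAM} cannot cross, and their integer translates are solutions. Any two of them therefore stay at bounded distance, and so do their spike times. Hence they all have the same mean period, and Theorem \ref{MAIN2}(ii) applies.

\medskip\noindent
{\sl Periodic stimuli.} The map $F$ that sends a spike time of site $1$ to the next one is an increasing homeomorphism of $\R$. It commutes with translation by the period of $I$, and so defines a circle homeomorphism. If its rotation number is rational, then every orbit is asymptotic to a periodic one. Otherwise, the stroboscopic map of site $1$ is a $C^2$ circle diffeomorphism without periodic points, and it is minimal by Denjoy's theorem \cite{KH95}. Being a return map of the same flow on the torus, $F$ is then minimal too, and hence conjugate to a rotation. In both cases, if we set
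\[
h_{s,n}=t_{s,n}-n\tau-s(\tau-\alpha(\tau)),
\]
then $h_{1,n}=a_n+o(1)$, where $\{a_n\}$ is a Bohr almost periodic sequence.

Let $H_s^+=\limsup_nh_{s,n}$ and $H_s^-=\liminf_nh_{s,n}$. By Lemma \ref{COMPARE}(ii), $H_s^+$ is non-increasing and $H_s^-$ is non-decreasing. We show that they have the same limit.

Fix $\eta>0$. The integers $k\geq 1$ with $\sup_n|a_{n+k}-a_n|\leq\eta$ have gaps bounded by some $K$. Apply Lemma \ref{COMPARE}(ii) to the arrays $t_{s,n+k}-k\tau$ and $t_{s,n}$. For each $s$, it gives $|h_{s,n+k}-h_{s,n}|\leq3\eta$ for all these $k$ and all $n$ beyond a threshold that does not depend on $k$. So every late block of $K+1$ consecutive indices contains an $n$ with $h_{s,n}\leq H_s^-+4\eta$.

On the other hand, \eqref{CONVEX} gives
\[
H_{s-1}^+-h_{s,n}\geq\lambda(H_{s-1}^+-h_{s,n-1})-o(1)\quad\text{as}\ n\to+\infty .
\]
Along a subsequence where $h_{s,n}\to H_s^+$, we get $h_{s,n-i}\geq H_{s-1}^+-\lambda^{-K}(H_{s-1}^+-H_s^+)-o(1)$ for $0\leq i\leq K$. Therefore
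\[
H_s^+-H_s^-\leq4\eta+\lambda^{-K}(H_{s-1}^+-H_s^+).
\]
The last term vanishes as $s\to+\infty$, and $\eta$ is arbitrary. Let $-\beta$ be the common limit of $H_s^\pm$. Then $\limsup_n|t_{s,n}+\beta+\alpha(\tau)s-(n+s)\tau|\to0$ as $s\to+\infty$, and \eqref{CYCLE} gives the stated formula. \hfill $\Box$

\section{Rate of generation: proof of Theorem \ref{MAIN3}}\label{S-RATE}
In this section, $c$ and $C$ are positive constants that do not depend on $s$, and $\asymp$ means equality up to such factors.

\medskip\noindent
{\sl The stationary solution.} On $\alpha(J')$ we have $T'\geq\mu_0>0$. The maps $x\mapsto x-T(x)+p$, with $p\in J'$, are uniform contractions of this interval into itself. So a first row indexed by $n\in\Z$, with increments in $J'$, extends uniquely to a solution of the recursion for all $n\in\Z$ with $x_{s,n}\in\alpha(J')$. This extension commutes with shifts. It also preserves order: iterating \eqref{CONVEX} backward, with $\mu\geq\mu_0$, expresses each difference in row $s$ as a convex combination of differences in row $s-1$.

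Extend the stimulus to a two-sided i.i.d.\ sequence. The resulting ISIs are stationary and ergodic in $n$. By \eqref{LONE}, the strict monotonicity of $T$ and induction on $s$, the ISIs of every typical solution approach them as $n\to+\infty$. Hence $V_s=\E(\tau_{s,0}-\tau)^2$. By \eqref{CONS} we have $\E\tau_{s,0}=\tau$ for all $s$, and then \eqref{ENTROPY} shows that $V_s$ is non-increasing.

Let $h_{s,n}=t_{s,n}-n\tau-s(\tau-\alpha(\tau))$, with $h_{0,0}=0$, and let $\psi(y)=T(\alpha(\tau)+y)-\tau$. Then $h_{0,n}$ is a centered random walk and
\[
u_{s,n}:=h_{s,n}-h_{s,n-1}=\psi(y_{s,n}),\qquad y_{s,n}=h_{s-1,n}-h_{s,n-1}.
\]
Replacing $h$ by $-h$ and $\psi(y)$ by $-\psi(-y)$ if necessary, we may assume that $\psi''>0$. Then $\psi(y)-\psi'(0)y\asymp\psi(y)^2$. Since $\E u_{s,0}=0$, this gives $-\E y_{s,0}\asymp V_s$. Using $h_{s,0}-h_{s-1,0}=u_{s,0}-y_{s,0}$, we obtain
\begin{equation}
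M_s:=\E[h_{s,0}-h_{0,0}]\asymp\sum_{j=1}^sV_j .
\label{DRIFT}
\end{equation}
The same identity holds for every stationary input with ISIs in $J'$ and mean $\tau$. We now prove that $M_s\asymp s^{1/3}$ for large $s$. Note that $\tau$ is interior to $J'$.

\medskip\noindent
{\sl Upper bound.} For small $\eta>0$, let $w_{0,n}=\sup_{k\in\Z}(h_{0,k}-\eta|k-n|)\geq h_{0,n}$. The steps of the walk lie in an interval of length at most $1$. By Hoeffding's lemma, $\exp(8\eta(h_{0,k}-\eta k))$, $k\geq0$, is a supermartingale, and the same holds in the negative direction. The maximal inequality gives $\Prob(w_{0,0}\geq a)\leq2e^{-8\eta a}$, so $\E w_{0,0}\leq C/\eta$.

The sequence $w_{0,n}-h_{0,n}$ is stationary and integrable. So the increments of $w_{0,n}$ are stationary and centered, and they are bounded by $\eta$. Let $w_{s,n}$ be the corresponding solution. Its increments remain bounded by $\eta$, so \eqref{DRIFT} gives $\E[w_{s,0}-w_{0,0}]\leq Cs\eta^2$. Since $h_{s,0}\leq w_{s,0}$,
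\[
M_s\leq C(\eta^{-1}+s\eta^2).
\]
The choice $\eta=s^{-1/3}$ yields $M_s\leq Cs^{1/3}$.

\medskip\noindent
{\sl Lower bound.} For small $y_0$, put $\mu=\psi'(y_0)$. By convexity, $\psi(y)\geq\mu y-Cy_0^2$, so
\[
h_{s,n}\geq(1-\mu)h_{s,n-1}+\mu h_{s-1,n}-Cy_0^2 .
\]
Iterating in $n$ gives $h_{s,n}\geq\sum_{k\geq0}\mu(1-\mu)^kh_{s-1,n-k}-Cy_0^2$. Let $\xi$ be a sum of $s$ independent variables with this geometric law. It has mean $s(1/\mu-1)$ and variance at most $Cs$. Iterating in $s$ gives
\[
h_{s,0}\geq L(y_0)-Csy_0^2,\qquad L(y_0)=-\sum_{j\geq0}\Prob(\xi>j)\,u_{0,-j}.
\]
We use this for $y_0=0$ and for $y_0=\kappa s^{-1/3}$, where $\kappa>0$. As $\psi''>0$, the means of the two variables $\xi$ differ by at least $c\kappa s^{2/3}$, which is much larger than $\sqrt s$. Let $X=L(0)-L(\kappa s^{-1/3})$. By Chebyshev's inequality, for large $s$, at least $c\kappa s^{2/3}$ of the coefficients of $X$ have modulus at least $\frac12$. Hence $\E X^2\geq c\kappa s^{2/3}$.

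The variables $u_{0,-j}$ are i.i.d., centered and bounded, so $\E X^4\leq C(\E X^2)^2$. H\"older's inequality then gives $\E|X|\geq c\sqrt\kappa\,s^{1/3}$. Both variables $L$ are centered, so their maximum has mean $\frac12\E|X|$. Thus
\[
M_s\geq(c\sqrt\kappa-C\kappa^2)s^{1/3},
\]
where $c$ and $C$ do not depend on $\kappa$. We fix $\kappa$ so that the bracket is positive.

\medskip\noindent
{\sl Conclusion.} By \eqref{DRIFT}, $\sum_{j\leq s}V_j\asymp s^{1/3}$ for large $s$. Since $V_s$ is non-increasing, we get $sV_s\leq Cs^{1/3}$ and, for every integer $K\geq 2$,
\[
KsV_s\geq\sum_{j=s+1}^{Ks}V_j\geq(cK^{1/3}-C)s^{1/3}.
\]
A large fixed $K$ gives the lower bound for large $s$. The finitely many remaining values of $s$ are covered by monotonicity. \hfill $\Box$

\section{Concluding remarks}\label{S-CONCL}
In the chains considered here, wave generation has two stages. A bounded number of sites gain or lose spikes, and thereby select the frequency. The rest of the chain conserves spikes and evens out their spacing. The absence of a comparison principle matters only in the first stage, and periodicity of the stimulus is needed in neither.

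Some assumption on the shape of $Z$ is necessary. Suppose that, in a refractory chain, $Z$ takes the value $1-\tau$ at two points of $(0,1)$ where $Z'<0$. Under a $\tau$-periodic train of standard pulses, each site can then lock stably at either point, independently of the others. The resulting patterns of lags are in general not traveling waves.

We have not treated general overlapping $\Delta$ and $\delta$. In setting (B), the threshold $b_0$ has not been computed, so we make no claim about the particular pulse widths simulated in \cite{LM15,MY09}. Resonant forcing and forcing with unbounded pauses are also left open in that setting, although both are allowed in (R). In these cases, consecutive oscillators can spike almost simultaneously for a long time, and Lemma \ref{CLEAN} no longer removes the distorted pulses. Whether waves are always generated there remains to be decided.

\end{document}
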